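# The Shape of Optimal Distribution-free Confidence Bands for a Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frey (2008) defined an optimal confidence band for a distribution function as a step-function band of least weighted width at a given coverage probability $\alpha$, and he characterized it by $2n$ coupled conditions. We show that these conditions nearly decouple. If the logarithms of the weights are Lipschitz on the logit scale and $\alpha$ is bounded away from 0, then the bounds of an optimal band are given approximately by explicit scalar equations. On the scale of the binomial log likelihood ratio, the error is bounded uniformly in the sample size and in the position of the bound, and it tends to 0 uniformly as $\alpha\to1$. For other weights we obtain comparison inequalities. For $\alpha\le1-e^{-n}$, the band of least area is to leading order a Berk-Jones band with penalty $\frac32\log\frac1{t(1-t)}$. We also find its area, through the constant term, when $\log\frac1{1-\alpha}$ tends to infinity more slowly than $n^{1/3}$.

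KEY WORDS: Berk-Jones statistic; Brunn-Minkowski Inequality; Comparison principle; Minimum area; Order statistics

## 1 Introduction

Let $F_n$ be the empirical distribution function of an iid sample $X_1,\dots,X_n$ from a continuous distribution $F$. A distribution-free confidence band for $F$ can be described by how large it allows $nK(F_n(x),F(x))$ to be, where
$$K(t,x)=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}.$$
Away from the extremes, the Kolmogorov-Smirnov band allows an amount roughly proportional to $1/(t(1-t))$ at $F_n(x)=t$. The band of Owen (1995), based on the test of Berk and Jones (1979), allows a constant amount. The band of Dümbgen and Wellner (2023) adds a penalty of order $\log\log\frac1{t(1-t)}$, suggested by the law of the iterated logarithm.

Frey (2008) asked instead which band is narrowest. He proved that optimal bands exist, used the Brunn-Minkowski Inequality to show that first-order conditions characterize them, and gave an iterative algorithm based on the recursion of Noé (1972). Each of his conditions involves an $(n-1)$-fold integral that depends on all the bounds. The conditions therefore do not reveal what an optimal band looks like, how narrow it is, or how it is related to the bands obtained from tests.

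In this paper, we answer these questions for weights $w_i$ that vary regularly on the logit scale. Let $f_i$ be the $\mathrm{Beta}(i,n+1-i)$ density, and let
$$\psi(\theta)=1-(1+\theta)e^{-\theta}.$$
We prove that the optimal upper bound $u_i$ for $F(X_{(i)})$, $i<n$, is approximated by the solution of
$$f_i(u_i)\,\psi\big(\operatorname{logit}u_i-\operatorname{logit}(i/n)\big)=\lambda w_{i-1},\tag{1}$$
subject to a truncation described in Section 3. The lower bounds behave symmetrically, and $\lambda$ is found from one further explicit equation. For $\alpha$ bounded away from 0, the error in $nK(i/n,u_i)$ is bounded uniformly in $n$, $i$, and $\alpha$, and it tends to 0 uniformly as $\alpha\to1$. One formula thus covers the Gaussian center and the Poisson extremes of the sample. Without the factor $\psi$, equation (1) would describe the narrowest Bonferroni band.

Closed forms have been obtained in related problems by replacing the coverage constraint with an additive one. Naiman (1984) did this for regression bands, and Kendall, Marin, and Robert (2007) did it for Brownian motion, using a local time approximation. Approximations to the probability of crossing a *given* smooth boundary, based on tangent random walks, were developed by Loader (1992) and Li and Siegmund (2015), among others. Our Lemmas 5 and 7 follow that idea. The difficulty here is that the optimal boundary is unknown and has no known smoothness. We overcome it by touching the unknown boundary from one side with an explicit one, a device borrowed from the theory of viscosity solutions (Crandall, Ishii, and Lions 1992).

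In Section 2, we set up the optimization problem. In Section 3, we define the explicit bands, and in Section 4, we compare them with the optimal bands. In Section 5, we determine $\lambda$ and obtain the main result, Theorem 2. In Section 6, we draw consequences for shape, area, and power. Section 7 gives our conclusions.

## 2 Optimal Confidence Bands

Let $n\ge2$. A band in Frey's class has bounds $a_i$ and $b_i$ on $[X_{(i)},X_{(i+1)})$, $i=0,\dots,n$. Both sequences are nondecreasing, $a_0=0$, and $b_n=1$. Write $l_i=a_i$ and $u_i=b_{i-1}$, and let $U_1\le\dots\le U_n$ be standard uniform order statistics. The coverage probability is
$$H(l,u)=P(l_i\le U_i\le u_i,\ i=1,\dots,n).$$
Given positive weights $w_0,\dots,w_n$, a band is *optimal* at level $\alpha\in(0,1)$ if it minimizes
$$W(l,u)=\sum_{i=0}^nw_i(b_i-a_i)=w_n+\sum_{i=1}^n(w_{i-1}u_i-w_il_i)$$
subject to $H=\alpha$.

We regard $H$ and $W$ as functions on all of $[0,1]^{2n}$. For an index set $I$, let $N_I$ be the event that $l_j\le U_j\le u_j$ for all $j\in I$. Let $Q_i(x)=P(N_{\{j:j\ne i\}}\mid U_i=x)$. Then $H=\int_{l_i}^{u_i}f_iQ_i$. The product $f_i(x)Q_i(x)$ is $n!$ times the volume of a slice of a polytope, and it is continuous in $x$ and in the other bounds. Thus $H$ is continuously differentiable where it is positive.

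The first lemma is a Lagrangian form of Frey's conditions.

**Lemma 1.** *Every optimal band maximizes $\log H-\lambda W$ over $[0,1]^{2n}$ for some $\lambda>0$, called its multiplier. Moreover, $u_i<1$ for $i<n$, and*
$$f_i(u_i)Q_i(u_i)=\alpha\lambda w_{i-1}\quad\text{whenever }u_i<1.\tag{2}$$

**Proof of Lemma 1.** Take any $(l,u)$ with $H\ge\alpha$, and lower $u_1$ until $H=\alpha$. Replacing $l_i$ by $\max_{j\le i}l_j$ and $u_i$ by $\min_{j\ge i}u_j$ then gives a band in Frey's class with the same coverage. Neither step increases $W$, so an optimal band minimizes $W$ on $\{H\ge\alpha\}$.

The Brunn-Minkowski Inequality makes $\log H$ concave, and $H=1>\alpha$ is attainable. By the Kuhn-Tucker theorem, the band minimizes $W-\kappa\log H$ on $\{H>0\}$ for some $\kappa\ge0$. Lowering $u_1$ slightly decreases $W$, so $\kappa>0$. Put $\lambda=1/\kappa$. Differentiation gives (2), and it excludes $u_i=1$ for $i<n$ because $f_i(1)=0$. $\square$

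The *reflection* $U_i\mapsto1-U_{n+1-i}$, $w_i\mapsto w_{n-i}$ exchanges upper and lower bounds. We will therefore usually give arguments for upper bounds only.

For real $y\in[1,n]$, put
$$m(y)=\frac{y(n+1-y)}{n+1},\qquad \sigma(y)=\log\frac y{n+1-y},$$
so that $\sigma'=1/m$ and $|m'|\le1$. Write $t_i=i/n$, $m_i=m(i)$, and $d(i,j)=|\sigma(i)-\sigma(j)|$. Define the window $I(i,T)=\{1\le j\le n:d(i,j)\le T\}$. Then $d(i,i+1)\asymp1/m_i$ and $\sum_{j\in I(i,T)}1/m_j\le C(1+T)$.

We call the weights *$M$-regular* if
$$|\log(w_i/w_{i-1})|\le M/m_i,\qquad i=1,\dots,n.$$
Uniform weights are 0-regular, and the weights $((i+1)(n+1-i))^{-\beta}$ are $M$-regular with $M$ depending only on $\beta$. For a distribution with density $f$, the weights $1/f(F^{-1}(\frac{i+1}{n+2}))$ give the usual approximation to expected area. They are $M$-regular, with $M$ free of $n$, under the condition $\sup F(1-F)|f'|/f^2<\infty$ of Csörgő and Révész (1978).

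From now on, $\alpha_0\in(0,1)$ and $M$ are fixed, and $\alpha_0\le\alpha<1$. Unless we say otherwise, the constants $c,C>0$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\alpha_0$ and $M$. Limits are taken along arbitrary sequences of problems, in which $n$ need not tend to infinity.

## 3 A Class of Explicit Confidence Bands

For $1\le i<n$, define the *depths* of a band by
$$D_i^+=nK(t_i,\max\{u_i,t_i\}),\qquad D_i^-=nK(t_i,\min\{l_{i+1},t_i\}).$$
Also put
$$g_i^+(x)=f_i(x)\psi(\operatorname{logit}x-\operatorname{logit}t_i),\qquad g_i^-(x)=f_{i+1}(x)\psi(\operatorname{logit}t_i-\operatorname{logit}x).$$
The *explicit band* for weights $w$ and a number $\lambda>0$ has $\hat l_1=0$, $\hat u_n=1$, and
$$\begin{aligned}\hat u_i&=\min\{x>t_i:\ nK(t_i,x)\ge4,\ g_i^+(x)\le\lambda w_{i-1}\},\\ \hat l_{i+1}&=\max\{x<t_i:\ nK(t_i,x)\ge4,\ g_i^-(x)\le\lambda w_{i+1}\}.\end{aligned}$$
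We denote its depths by $\hat D_i^\pm=\hat D_i^\pm(\lambda)$. The truncation at 4 selects a range in which $g_i^\pm$ is monotone. Finally, let
$$\Lambda_i=\log\frac n{\lambda w_im_i^{3/2}},\qquad i=1,\dots,n.$$
For $M$-regular weights, $|\Lambda_i-\Lambda_j|\le Cd(i,j)$.

For real $y\in[1,n-1]$ and $D\ge1$, put $t=y/n$ and $m=m(y)$. Let $v=v(y,D)>t$ solve $nK(t,v)=D$, let $\theta=\theta(y,D)=\operatorname{logit}v-\operatorname{logit}t$, and let $r=e^{-\theta}$. Direct calculation gives
$$\log\frac{1-t}{1-v}=\log(1-t+te^\theta)=t\theta+\frac Dn,\qquad v-t=v(1-t)(1-r).\tag{3}$$

**Lemma 2.** *The following relations hold.*

(a) $\frac m2(\theta-1+r)\le D\le m(e^\theta-1-\theta)$.

(b) $\big|v-t-\sqrt{2t(1-t)D/n}\big|\le2D/n$.

(c) $\dfrac{\partial\theta}{\partial D}=\dfrac1{n(v-t)}\le\dfrac\theta D$ *and* $\dfrac{\partial v}{\partial D}=\dfrac{v(1-v)}{n(v-t)}\le\dfrac{v-t}D$.

(d) *Along a differentiable curve $D=D(y)$,*
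$$-(n-y)\frac d{dy}\log(1-v)=\frac{\theta+D'}{1-r},\qquad y\frac d{dy}\log v=\frac{r(\theta+D')}{1-r}.$$
*For fixed $D$, $|\partial\theta/\partial y|\le2\theta/m$.*

**Proof of Lemma 2.** Note that $m/2\le nt(1-t)\le m$. By (3), $D/n$ is a convex function of $\theta$ that vanishes at 0. Its derivative is $v-t$, and its second derivative $v(1-v)$ lies between $rt(1-t)$ and $t(1-t)/r$. This gives (a) and the first part of (c). The second part of (c) uses $K(t,v)\le(v-t)^2/(v(1-v))$.

From $K(t,v)=\int_t^v\frac{x-t}{x(1-x)}dx$ we get $|(v-t)^2-2t(1-t)D/n|\le2(v-t)D/n$, which implies (b).

The identities in (d) follow by differentiating $nK(t,v)=D$ and using (3). For fixed $D$, they give
$$\frac{\partial\theta}{\partial y}=\frac1y\Big(\frac{r\theta}{1-r}-1\Big)+\frac1{n-y}\Big(\frac\theta{1-r}-1\Big).$$
Each bracket is at most $\theta$ in absolute value. $\square$

Part (a) shows that $\theta\asymp\sqrt{D/m}$ when $D/m$ is bounded, and that $\theta\to\infty$ if and only if $D/m\to\infty$. It also gives
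$$\theta\le C\big(\sqrt{D/m}+D/m\big),\qquad\min\{\theta,1\}^2\ge\min\{D/m,1\},\tag{4}$$
and it shows that $m\theta\min\{\theta,1\}\to\infty$, uniformly in $n$ and $y$, as $D\to\infty$.

**Lemma 3.** *Let $1\le i<n$ and $D\ge4$.*

(a) *We have $\log g_i^+(v(i,D))=\log(nm_i^{-3/2})-D+\chi_i(D)$, where $-1/D\le\chi_i'\le2/D$. When $D/m_i$ is bounded, $\chi_i(D)=\log D+O(1)$.*

(b) *The function $G_i(D)=\int_{v(i,D)}^1g_i^+$ satisfies $-C\le(\log G_i)'\le-1/2$.*

(c) *$P(U_i>v(i,D))$ is bounded below by a positive number depending only on $D$.*

(d) *For $M$-regular weights, $|\hat D_i^+-\hat D_j^+|\le A_0d(i,j)$ with $A_0=A_0(M)$. Also, $\hat D_i^\pm=\Lambda+O(\log(2+\Lambda))$, where $\Lambda=\max\{\Lambda_i,0\}$.*

**Proof of Lemma 3.** By Stirling's formula,
$$p_i=\binom nit^i(1-t)^{n-i}=(2\pi nt(1-t))^{-1/2}e^{O(1/m_i)}.$$
Since $f_i(v)=np_i(t/v)e^{-D}$, the formula in (a) holds with $\chi_i=\log(p_im_i^{3/2}(t/v)\psi(\theta))$. We have $0\le(\log\psi)'=\theta/(e^\theta-1-\theta)\le2/\theta$, so Lemma 2(c) gives the bounds on $\chi_i'$. When $D/m_i$ is bounded, $t/v\asymp1$ and $\psi(\theta)\asymp D/m_i$. This proves (a).

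A change of variable gives
$$G_i(D)=\int_D^\infty\frac{p_ie^{-z}\psi(\theta)}{e^\theta-1}\,dz,\qquad\theta=\theta(i,z).\tag{5}$$
By Lemma 2(c), the logarithmic derivative of the integrand lies between $-1-(1+\theta)/z$ and $-1+2/z$. With (4), this proves (b). Omitting $\psi$ from (5) gives $P(U_i>v(i,D))$. For bounded $z$ we have $p_i\asymp e^\theta-1$, which proves (c).

Lemma 2(d) and the estimate for $p_i$ give $|\chi_{i+1}(D)-\chi_i(D)|\le C/m_i$. By (a), $D-\chi_i(D)$ has derivative in $[1/2,5/4]$, and $\chi_i(D)=O(\log D)$. Part (d) follows. $\square$

## 4 Theoretical Results

We use the representation of Rényi (1953). With $e_1,e_2,\dots$ iid standard exponential,
$$Y_j=-\log(1-U_j)=\sum_{k\le j}\frac{e_k}{n+1-k}.$$
The variance $V_j$ of $Y_j$ lies between $e^{\sigma(j)}/(n+1)$ and twice that number. Reflection gives a similar representation of $-\log U_j$. Given $U_i$, the order statistics on the two sides of $i$ are independent, and they are stochastically increasing in $U_i$.

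We also use three standard inequalities.

* For independent centered $\xi_k$ and positive nondecreasing $\Delta_k$, the probability that $|\xi_1+\dots+\xi_k|\ge\Delta_k$ for some $k\in[k_1,k_2]$ is at most $\sum_{k\le k_2}\operatorname{Var}(\xi_k)/\Delta_{\max\{k,k_1\}}^2$ (Hájek and Rényi 1955).
* Increasing events determined by independent variables are nonnegatively correlated (Harris 1960).
* A log-concave density with variance $V$ is bounded by $V^{-1/2}$ (see Lovász and Vempala 2007).

**Lemma 4.** *Let $T\ge2$ and $D\ge1$.*

(a) *The probability that $U_j>v(j,D)$ for some $j\in I(i,T)\setminus\{n\}$ is at most $CT/D$.*

(b) *Let $\Phi$ be an event determined by order statistics $U_j$ that lie on one side of $i$ and have $d(i,j)\ge T$. Then $E|P(\Phi\mid U_i)-P(\Phi)|\le Ce^{-T/2}$. If $i<n$ and $t_i\le x\le v(i,D)$, then*
$$|P(\Phi\mid U_i=x)-P(\Phi)|\le CDe^{-T/2}.$$

**Proof of Lemma 4.** Let $h=\log\frac{1-t}{1-v}$ at index $j$. Since $dK/dh=(v-t)/v\le(1-t)h/t$, we have $h^2\ge2Dt/(n(1-t))\ge DV_j$. Also, $EY_j\le-\log(1-t)$. Thus $U_j>v(j,D)$ implies $Y_j-EY_j>\sqrt{DV_j}$. If $j_1$ and $j_2$ are the extreme indices involved, the Hájek-Rényi inequality gives the bound $(1+\log(V_{j_2}/V_{j_1}))/D$. This proves (a).

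For (b), consider the right side, and let $j$ be the first index there with $d(i,j)\ge T$. The variable $Y_j-Y_i$ is independent of $Y_i$ and has a log-concave density with variance at least $ce^TV_i$. Shifting a unimodal density by $s$ changes probabilities by at most $|s|$ times its maximum. Hence $P(\Phi\mid Y_i=y)$ is Lipschitz in $y$ with constant $Ce^{-T/2}V_i^{-1/2}$, which gives the first bound.

For the second bound, note that $\sqrt{V_i}\asymp t/\sqrt m$ and $|EY_i+\log(1-t)|\le2\sqrt{V_i}$. By (3) and (4), $h=t\theta+D/n\le CD\sqrt{V_i}$. Thus $-\log(1-x)$ is within $CD\sqrt{V_i}$ of $EY_i$.

On the left side we use $-\log U_i$. Its standard deviation is of order $(1-t)/\sqrt m$, its mean is within one standard deviation of $-\log t$, and $\log(v/t)\le(1-t)\theta$. The same argument applies. $\square$

The next lemma evaluates $Q_i$. Each of its inequalities requires control of the neighboring upper bounds from one side only.

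**Lemma 5.** *Fix $A>0$. Consider a sequence of bounds $(l,u)$ and indices $i<n$ such that $D=D_i^+$ is finite and tends to infinity. Let $I=I(i,\sqrt D)$ and $\theta=\theta(i,D)$, and consider the following conditions.*

(i) *$D_j^+\le D+Ad(i,j)$ for $j\in I\setminus\{n\}$.*

(ii) *$D_j^+\ge D-Ad(i,j)$ for $j\in I\setminus\{n\}$, and $u_n=1$ if $n\in I$.*

(iii) *$P(N_I)\to1$.*

*Then $Q_i(u_i)/\psi(\theta)$ is at most $1+o(1)$ under (i), at most $H+o(1)$ under (i) and (iii), and at least $H-o(1)$ under (ii) and (iii).*

**Proof of Lemma 5.** By passing to a subsequence, we may assume that $\theta\to\theta_\infty\in[0,\infty]$. Constants may depend on $A$ and $\theta_\infty$. Let $D(y)=D\pm A|\sigma(y)-\sigma(i)|$, with the plus sign for (i) and the minus sign for (ii). On $I$, $D(y)/D\to1$ uniformly. Put $v_j=v(j,D(j))$, and let $P_i$ denote probability given $U_i=u_i$. The two sides of $i$ are independent under $P_i$, and we treat one side at a time.

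*Step 1: A random walk.* Step $k$ leads to the index $j=i\pm k\in I\setminus\{n\}$. On the right, put $c_k=1/(n+1-j)$ and $\Gamma_k=\log\frac{1-U_j}{1-v_j}$. On the left, put $c_k=1/j$ and $\Gamma_k=\log(v_j/U_j)$. In both cases, $c_k$ increases with $k$, $1/c_k\ge m_j$, and $U_j\le v_j$ if and only if $\Gamma_k\ge0$. Moreover,
$$\Gamma_k=\sum_{s\le k}c_s(\xi_s+\mu_s),$$
where the $\xi_s$ are iid copies of $1-e_1$ on the right and of $e_1-1$ on the left. By Lemma 2(d), the drifts on the right and left satisfy, respectively,
$$1+\mu_k=\int_{j-1}^j\frac{\theta(y)+D'(y)}{1-e^{-\theta(y)}}\,\frac{n+1-j}{n-y}\,dy,\qquad1-\mu_k=\int_j^{j+1}\frac{\theta(y)+D'(y)}{e^{\theta(y)}-1}\,\frac jy\,dy,\tag{6}$$
where $\theta(y)=\theta(y,D(y))$.

We have $|D'(y)|\le A/m(y)=o(\theta(y)\min\{\theta(y),1\})$ uniformly. Also, $x/(1-e^{-x})\ge1+x/2$ and $x/(e^x-1)\le1/(1+x/2)$ for $x>0$. Thus (4) and (6) give
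$$\mu_k\ge c(1+m_j/D)^{-1/2}.\tag{7}$$
At steps where $m_j/D\to0$, we have $\theta(y)\to\infty$. There $\mu_k\to\infty$ on the right and $\mu_k\to1$ on the left, so that
$$P(\xi_k+\mu_k<0)\to0.\tag{8}$$

*Step 2: The nearest constraints.* Put $r=e^{-\theta}$. Let $p=1-r$ on the right and $p=1-r\theta/(1-r)$ on the left. The product of the two values is $\psi(\theta)$. We construct an integer $k_0=o(m_i)$ and events $\Omega$ and $\bar\Omega$, determined by the first $k_0$ steps, such that
$$\Omega\subset\{t_j\le U_j\le v_j\text{ for }k\le k_0\},\quad\{\Gamma_k\ge0\text{ for }k\le k_0\}\subset\bar\Omega,\quad P_i(\Omega)\sim P_i(\bar\Omega)\sim p.\tag{9}$$
The event $\bar\Omega$ will be increasing in the $\xi_s$. If $\theta_\infty=\infty$, we take $k_0=0$ and let both events be certain.

Suppose that $\theta_\infty<\infty$, so that $m_i\asymp D/\theta^2$. Put $k_0=\lceil\sqrt D/\theta^2\rceil$ and $B=D^{2/3}/\theta$. Let $\mu=\theta/(1-r)-1$ on the right and $\mu=1-r\theta/(1-r)$ on the left. Then $\mu\asymp p\asymp\theta$. Lemma 2(c,d) gives $\theta(y)\sim\theta$ over the first $k_0$ steps. By (6), there is $\eta\to0$, which we may take to be at least $D^{-1/4}$, such that $|\mu_k-\mu|\le\eta\mu$ for $k\le k_0$. Define
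$$R_k^\pm=\sum_{s\le k}\xi_s+k\mu(1\pm2\eta),\quad\bar\Omega=\{R_k^+\ge0,\ k\le k_0\},\quad\Omega=\{0\le R_k^-\le B,\ k\le k_0\}.$$

Since $1/c_k$ decreases, summation by parts shows that nonnegativity of $\Gamma_1,\dots,\Gamma_k$ implies $\sum_{s\le k}(\xi_s+\mu_s)\ge0$. This gives the second inclusion in (9). On $\Omega$, summation by parts gives
$$\eta\mu kc_1-(c_k-c_1)B\le\Gamma_k\le c_k(B+3\eta\mu k)\le Cc_1B.$$
The left side is nonnegative because $c_k-c_1\le Cc_1k/m_i$ and $B/m_i=o(\eta\mu)$. By (3), the value of $\Gamma_k$ corresponding to $U_j=t_j$ is at least $ct_j\theta$ on the right and $c(1-t_j)\theta$ on the left. In both cases it is at least $c\,c_1m_i\theta$. Since $B=o(m_i\theta)$, the first inclusion follows.

For the probabilities, we use two classical formulas (see Takács 1967):
$$P\Big(\sum_{s\le k}e_s\ge k\gamma\ \ \forall k\Big)=1-\gamma,\qquad P\Big(\sum_{s\le k}e_s\le\frac{kx}{1-e^{-x}}\ \ \forall k\Big)=1-e^{-x},$$
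valid for $0\le\gamma\le1$ and $x>0$. They show that $P(R_k^\pm\ge0\ \forall k)\sim p$. Since $k_0\mu^2\to\infty$, the Hájek-Rényi inequality gives $P(R_k^+\ge0\ \forall k>k_0)\to1$. Harris's inequality then gives $P_i(\bar\Omega)\le(1+o(1))p$.

It remains to show that the ceiling $B$ costs only $o(p)$. From a height of at least $4/\mu$, the walk $R^-$ ever becomes negative with probability at most $\sum_{k\ge1}(4/\mu+k\mu/2)^{-2}\le1/2$. It therefore reaches that height before becoming negative with probability at most $(2+o(1))p$. Given that it does, the overshoot is bounded on the right and standard exponential on the left. The maximal rise over the next $k_0$ steps is $O_P(k_0\mu)$. Since $1/\mu+k_0\mu=o(B)$, the conditional probability of exceeding $B$ tends to 0. This proves (9).

*Step 3: The other upper constraints in $I$.* We claim that
$$P_i(\Gamma_k<0\text{ for some }k>k_0)\to0.\tag{10}$$
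Fix a large integer $J$. Call step $k$ exceptional if $m_j\le J$, or if $\theta_\infty=\infty$ and $k\le J$. There are at most $5J$ such steps, and $m_j/D\to0$ at each of them. By (8), all of their increments are nonnegative with probability tending to 1.

It thus suffices to consider the other steps $k>k_0$. If there are any, they form an interval $[k_1,k_2]$, because $m$ is concave. We have $k_1=k_0+1$ if $\theta_\infty<\infty$, and $J<k_1\le5J+1$ otherwise.

Let $\Delta_k=\sum_{s\le k}c_s\mu_s$. Keeping the terms with $k-s<m_j/2$ and using (7), we get
$$\Delta_k\ge c\,c_k(1+m_j/D)^{-1/2}\min\{k,m_j\}.$$
If $k\le m_j/2$, then $m_j\le2m_i$, and so $c_k^2/\Delta_k^2\le C(1+m_i/D)/k^2$. Otherwise, $c_k^2/\Delta_k^2\le C(m_j^{-2}+(Dm_j)^{-1})$. The Hájek-Rényi inequality now bounds the probability of a negative $\Gamma_k$ in $[k_1,k_2]$ by
$$\frac{k_1c_{k_1}^2}{\Delta_{k_1}^2}+\sum_{k_1<k\le k_2}\frac{c_k^2}{\Delta_k^2}\le C\Big(\frac{1+m_i/D}{k_1}+\frac1J+\frac1{\sqrt D}\Big).$$
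The first term in parentheses tends to 0 if $\theta_\infty<\infty$, and it is eventually at most $2/J$ otherwise. Letting $J\to\infty$ proves (10).

*Step 4: Conclusion.* Let $\Phi$ be the event that the constraints outside $I$ hold on the side under study. Let $i'=i\pm k_0$. By (9), the Markov property, and Lemma 4(b) at $i'$, both $P_i(\Omega\cap\Phi)$ and $P_i(\bar\Omega\cap\Phi)$ equal $p(P(\Phi)+o(1))$.

Under (i), the event that all constraints on this side hold is contained in $\bar\Omega\cap\Phi$. Its probability is therefore at most $p(P(\Phi)+o(1))$.

Now assume (ii) and (iii). By Harris's inequality and (10), the probability that $\bar\Omega$ occurs and an upper constraint in $I$ beyond $i'$ fails is $o(p)$.

For the lower constraints, recall that a binomial distribution with integer mean has that mean as a median (Jogdeo and Samuels 1968). Thus $P(U_j\le t_j)\ge1/2$, and (iii) eventually forces $l_j\le t_j$ throughout $I$. The lower constraints at the first $k_0$ steps then hold on $\Omega$. Given $U_{i'}=x$, the probability that a lower constraint in $I$ beyond $i'$ fails is nonincreasing in $x$. For $x\ge t_{i'}$, it is therefore at most $2(1-P(N_I))\to0$. Hence all constraints on this side hold with probability at least $p(P(\Phi)-o(1))$.

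We now multiply the estimates for the two sides. If $\Phi^-$ and $\Phi^+$ are the two versions of $\Phi$, then conditioning on $U_i$ and using Lemma 4(b) gives $P(\Phi^-)P(\Phi^+)=P(\Phi^-\cap\Phi^+)+o(1)$. Under (iii), this is $H+o(1)$. $\square$

To apply Lemma 5 to an optimal band, we must verify (iii). Here we use the global optimality in Lemma 1.

**Lemma 6.** *Consider a sequence of optimal bands with weights $w$ and multipliers $\lambda$. Suppose that $w\le w'$ coordinatewise, where $w'$ is $M$-regular, and compute $\Lambda_j$ from $\lambda$ and $w'$. If $\Lambda=\Lambda_i\to\infty$ and $I=I(i,2\sqrt\Lambda)$, then $P(N_I)\to1$. Also, $u_n=1$ eventually whenever $n\in I$.*

**Proof of Lemma 6.** Let $T=2\sqrt\Lambda$ and $I'=I(i,2T)$. For $j\in I'$, replace $u_j$ by $\max\{u_j,v(j,\Lambda)\}$, or by 1 if $j=n$. Widen the lower bounds in $I'$ in the reflected way. Let $H'$ and $W'$ refer to the widened bounds.

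Since $P(U_j\le u_j)\ge\alpha_0$, Chebyshev's inequality gives $u_j\ge t_j-C\sqrt{m_j}/n$. By Lemma 2(b), each bound at index $j$ moves by at most $C\Lambda\sqrt{m_j}/n$. Lemma 1 then gives
$$0\le\log\frac{H'}H\le\lambda(W'-W)\le C\Lambda\sum_{j\in I'}\frac{e^{-\Lambda_j}}{m_j}\le C\Lambda Te^{-\Lambda+CT}\to0.$$

Let $\Phi^-$ and $\Phi^+$ be the events that the constraints to the left and right of $I'$ hold, and put $q=P(\Phi^-\cap\Phi^+)\ge\alpha_0$. Lemma 4(a) and its reflection give $H'\ge q-o(1)$. Conditioning on $(U_j)_{j\in I}$ and applying Lemma 4(b) at the ends of $I$ gives $q=P(\Phi^-)P(\Phi^+)+o(1)$ and
$$H\le P(N_I\cap\Phi^-\cap\Phi^+)=P(N_I)\,q+o(1).$$
Hence $P(N_I)\to1$.

Finally, $f_n(x)Q_n(x)$ is nondecreasing, since the slice that it measures grows with $x$. With $s=\log(2/\alpha_0)$, it follows that
$$\alpha_0\le P(U_n\le1-s/n)+\frac snf_n(u_n)Q_n(u_n)\le\frac{\alpha_0}2+\frac snf_n(u_n)Q_n(u_n).$$
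If $u_n<1$, then (2) gives $\lambda w_{n-1}\ge cn$, and so $\Lambda_n\le C$. For $n\in I$, this contradicts $\Lambda_n\ge\Lambda-CT\to\infty$. $\square$

We can now compare optimal and explicit bands. The weights $w$ in the next theorem are arbitrary.

**Theorem 1.** *For each $\epsilon>0$, there is $D_0=D_0(\alpha_0,M,\epsilon)$ with the following property. Take any $n\ge2$, any positive weights $w$, and any band that is optimal at a level $\alpha\in[\alpha_0,1)$, with multiplier $\lambda$. Let $w'$ be $M$-regular. Let $D$ be any depth of the optimal band, and let $\hat D$ be the corresponding depth of the explicit band for $w'$ and $\lambda$.*

(a) *If $w\le w'$ and $\hat D\ge D_0$, then $D\ge\hat D-\epsilon$.*

(b) *If $w\ge w'$ and $D\ge D_0$, then $D\le\hat D+2\log(1/\alpha)+\epsilon$.*

(c) *If $w=w'$ and $\max\{D,\hat D\}\ge D_0$, then $|D-\hat D|\le\epsilon$.*

**Proof of Theorem 1.** By reflection, we need only consider upper bounds, and we drop the superscript. All depths are finite by Lemma 1.

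Suppose that (a) fails. Then there is a sequence with $\hat D_i\to\infty$ and $D_i<\hat D_i-\epsilon$. Choose $j<n$ to minimize
$$D_j-\hat D_j+2A_0d(i,j).$$
Then $D_j<\hat D_j-\epsilon$. Since $D_j\ge0$, we also have $2A_0d(i,j)\le\hat D_j$. Lemma 3(d) gives $\hat D_i\le\frac32\hat D_j$, so $\hat D_j\sim\Lambda_j\to\infty$. By Lemma 6, $P(U_j>u_j)\to0$, and Lemma 3(c) shows that $D_j\to\infty$.

The choice of $j$ gives $D_k\ge D_j-3A_0d(j,k)$ for all $k<n$. Together with Lemma 6, this verifies conditions (ii) and (iii) of Lemma 5 at $j$. By (2) and Lemma 3(a),
$$\lambda w_{j-1}\ge(1-o(1))\,g_j^+(u_j)\ge(1-o(1))\,e^{\epsilon/2}\lambda w'_{j-1}.$$
This contradicts $w\le w'$.

For (b) and (c), consider a sequence with $D_i\to\infty$ and $D_i>\hat D_i$. Choose $j<n$ to maximize
$$D_j-\hat D_j-A_0d(i,j).$$
Then $D_j-\hat D_j\ge D_i-\hat D_i$ and $D_j\ge D_i\to\infty$. Also, $D_k\le D_j+2A_0d(j,k)$ for all $k<n$, so condition (i) holds at $j$. Thus
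$$\alpha\lambda w_{j-1}\le(1+o(1))\,g_j^+(u_j)\le(1+o(1))\,e^{-(D_j-\hat D_j)/2}\lambda w'_{j-1}.\tag{11}$$
This proves (b).

It also shows that $D_j\sim\hat D_j\sim\Lambda_j\to\infty$. When $w=w'$, Lemma 6 therefore supplies condition (iii), and Lemma 5 allows us to remove the factor $\alpha$ from (11). Hence $D_i-\hat D_i\le o(1)$. Together with (a), this proves (c). $\square$

In particular, for $M$-regular weights every depth of an optimal band is within a constant of the corresponding explicit depth. By (a) and (b), the same is true for weights within a fixed factor of regular weights, with a constant depending on that factor. This includes the step weights used by Frey (2008).

## 5 Computing the Multiplier

Theorem 1 involves the unknown multiplier $\lambda$. We now replace it by an explicit value. Throughout this section the weights are $M$-regular. Define
$$S(\lambda)=\sum_{i=1}^{n-1}\Big(\int_{\hat u_i}^1g_i^++\int_0^{\hat l_{i+1}}g_i^-\Big),\qquad\lambda_0=\min_{1\le i<n}\frac n{w_im_i^{3/2}}.$$
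The function $S$ is continuous and nondecreasing, and $S(0+)=0$. Let
$$\hat\lambda=\max\{\lambda\le\lambda_0:\ S(\lambda)\le\log(1/\alpha)\}.$$
Computing $\hat\lambda$ and its band requires only one-dimensional integrals and root finding.

If $\lambda/\lambda_0\to0$, then all the $\Lambda_i$ tend to infinity uniformly. By Lemma 3(a,b),
$$S(\lambda')\ge(\lambda'/\lambda)^{2/5}S(\lambda)\quad\text{whenever }\lambda\le\lambda'\le c\lambda_0.\tag{12}$$

**Lemma 7.** *If $\lambda/\lambda_0\to0$, then the explicit band for $\lambda$ satisfies $1-H\sim1-e^{-S(\lambda)}$.*

**Proof of Lemma 7.** Add $s\ge0$ to every depth. Let $H_s$ be the resulting coverage probability and $S_s$ the resulting sum of integrals. By Lemmas 3(d) and 4(a), all three conditions of Lemma 5 hold at every upper bound with $i<n$, uniformly in $i$ and $s$. By reflection, they also hold at the lower bounds. The chain rule gives
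$$\frac d{ds}H_s=-(H_s+o(1))\frac d{ds}S_s$$
uniformly in $s$. Equivalently, $(H_se^{S_s})'=o(1)\,(e^{S_s})'$. As $s\to\infty$, we have $H_s\to1$ and $S_s\to0$. Integration gives $|1-H_0e^{S_0}|=o(e^{S_0}-1)$, which is the claim. $\square$

**Theorem 2.** *Let $n\ge2$, let the weights be $M$-regular, and let $\alpha\in[\alpha_0,1)$. Every optimal band satisfies*
$$\max_{1\le i<n}\ \max_\pm\ \big|D_i^\pm-\hat D_i^\pm(\hat\lambda)\big|\le C(\alpha_0,M).$$
*If $\hat\lambda/\lambda_0\to0$, then this maximum tends to 0, the optimal band eventually has $l_1=0$ and $u_n=1$, and the explicit band for $\hat\lambda$ has noncoverage probability $(1+o(1))(1-\alpha)$. The condition $\hat\lambda/\lambda_0\to0$ holds whenever $\alpha\to1$, uniformly over $n$ and over $M$-regular weights.*

**Proof of Theorem 2.** Let $\lambda$ be the multiplier. Every sequence of problems has a subsequence that falls into one of two cases.

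*Case 1: $\lambda/\lambda_0\to0$.* By Theorem 1(c), $D_i^\pm-\hat D_i^\pm(\lambda)\to0$ uniformly. By Lemma 6 and reflection, eventually $l_1=0$ and $u_n=1$. For fixed $\epsilon>0$, the optimal band therefore eventually lies between the explicit bands for $\lambda e^\epsilon$ and $\lambda e^{-\epsilon}$. Since $\alpha\ge\alpha_0$, Lemma 7 gives
$$(1-o(1))\,S(\lambda e^{-\epsilon})\le\log(1/\alpha)\le(1+o(1))\,S(\lambda e^\epsilon).$$
By (12), eventually $\lambda e^{-2\epsilon}\le\hat\lambda\le\lambda e^{2\epsilon}$. Thus $\hat\lambda/\lambda\to1$ and $S(\hat\lambda)=\log(1/\alpha)$. The explicit depths are Lipschitz in $\log\lambda$ with constant 2, so the maximum in the theorem tends to 0. Lemma 7 gives the statement about noncoverage.

*Case 2: $\lambda/\lambda_0$ is bounded away from 0.* It suffices to show that $\alpha$ is bounded away from 1 and that $\lambda\asymp\lambda_0\asymp\hat\lambda$ along the subsequence. The maximum is then bounded by Theorem 1(c), and this case cannot occur when $\alpha\to1$ or $\hat\lambda/\lambda_0\to0$.

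Let $i$ attain the minimum defining $\lambda_0$, and let $\mathcal J=\{j:i\le j\le i+m_i/4\}$. For $j\in\mathcal J$, we have $j<n$, $d(i,j)\le1/3$, and $1-t_j\ge(1-t_i)/2$. The $\Lambda_j$ are bounded above on $\mathcal J$, so the $D_j^+$ are bounded by Theorem 1(c). Lemma 3(c) now shows that $1-\alpha$ is bounded away from 0. By (3) and (4), we also have $1-u_j\ge c(1-t_i)$.

The variable $\max_{j\in\mathcal J}(Y_j+\log(1-u_j))$ is the sum of $Y_i$ and an independent variable. Its density is therefore at most $V_i^{-1/2}$. By the chain rule, its density at 0 is at least $\sum_{j\in\mathcal J}(1-u_j)f_j(u_j)Q_j(u_j)$. Using (2), we get
$$c\lambda w_im_i(1-t_i)\le V_i^{-1/2}\le C\sqrt{m_i}/t_i.$$
Hence $\lambda\le C\lambda_0$.

Finally, suppose that $\hat\lambda/\lambda_0\to0$ along a further subsequence, and put $\lambda'=(\hat\lambda\lambda_0)^{1/2}$. Since $S(\hat\lambda)=\log(1/\alpha)\ge c$, inequality (12) gives $S(\lambda')\to\infty$. By Lemma 7, the coverage of the explicit band for $\lambda'$ tends to 0. But $\hat D_j^\pm(\lambda')-\hat D_j^\pm(\lambda)\to\infty$ uniformly, so that band eventually contains the optimal band. This contradicts $\alpha\ge\alpha_0$. $\square$

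## 6 Shape and Power Comparisons

Put $L=\log\frac1{1-\alpha}$ and $\Lambda_*=\log(\lambda_0/\hat\lambda)$. In this section, $\Lambda_i$ and $\hat D_i^\pm$ are computed from $\hat\lambda$. When $\hat D_i^+>4$, Lemmas 2 and 3(b) give
$$G_i(\hat D_i^+)\asymp\hat\lambda w_i\frac{\partial v}{\partial D}\le\frac{C\hat\lambda w_i}n\Big(\sqrt{m_i/\hat D_i^+}+1\Big).\tag{13}$$
The two sides of the inequality have the same order when $\hat D_i^+/m_i$ is bounded.

We begin with uniform weights. An optimal band then minimizes $\mathcal A=(n+1)^{-1}\sum_i(b_i-a_i)$, the expected area for standard uniform data.

**Corollary 1.** *Let the weights be uniform, and let $\alpha_0\le\alpha\le1-e^{-n}$. Put*
$$Z_i=L+\frac32\log\frac1{t_i(1-t_i)}.$$
*Every optimal band satisfies $D_i^\pm=Z_i+O(\log Z_i)$ for $1\le i<n$. If $m_i\ge Z_i$, then*
$$D_i^\pm=Z_i+\log Z_i-\tfrac12\log(1+L)+O(1).$$
*For fixed $\alpha$, we have $nb_0=\frac32\log n+O(1)$ as $n\to\infty$.*

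**Proof of Corollary 1.** Here $\lambda_0\asymp n^{-1/2}$ and $\Lambda_i=\Lambda_*+Z_i-L+O(1)$. We claim that
$$\Lambda_*=L-\tfrac12\log(1+L)+O(1).$$
If $\Lambda_*$ is bounded, then so is $L$, by Theorem 2. If $\Lambda_*$ is large, then $S(\hat\lambda)=\log(1/\alpha)\asymp e^{-L}$. Summing (13) gives $e^{-L}\le Ce^{-\Lambda_*}(\Lambda_*^{-1/2}+n^{-1/2})$, so $\Lambda_*\le Cn$. The indices with $t_i\in[1/4,3/4]$ then give a matching lower bound. Thus $e^{-L}\asymp e^{-\Lambda_*}\Lambda_*^{-1/2}$, which proves the claim.

The first two assertions now follow from Lemma 3(a,d) and Theorem 2. For fixed $\alpha$, the same results give $n(1-b_0)^{n-1}\psi(\theta)\asymp n^{-1/2}$ with $\theta\to\infty$. This gives the last assertion. $\square$

Narrowness thus calls for a logarithmic penalty, which lies between the iterated logarithm of Dümbgen and Wellner and the power growth of the Kolmogorov-Smirnov band. Since the error in Theorem 2 vanishes as $\alpha\to1$, we can also find the minimum area precisely.

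**Corollary 2.** *If $L\to\infty$ and $L^3/n\to0$, then the minimum of $\mathcal A$ satisfies*
$$n\mathcal A^2=\frac{\pi^2}8\Big(L+\frac12\log(\pi L)+3\log2-\frac32+o(1)\Big).$$

**Proof of Corollary 2.** For $t=t_i$ in a compact subset of $(0,1)$, we have $\hat D_i^\pm\sim L$ and $\theta\to0$. By (5) and Lemma 2,
$$G_i(\hat D_i^+)\sim\hat\lambda\frac{\partial v}{\partial D}\sim\hat\lambda\sqrt{\frac{t(1-t)}{2nL}}.$$
The other indices are controlled by (13). Since $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$, we obtain $e^{-L}\sim S(\hat\lambda)\sim\frac\pi4\hat\lambda\sqrt{n/(2L)}$.

On the same compact sets, equation (1) reads $n(2\pi)^{-1/2}(nt(1-t))^{-3/2}\hat D_i^\pm e^{-\hat D_i^\pm}\sim\hat\lambda$. With $L_1=L+\frac12\log(\pi L)$, Theorem 2 therefore gives
$$D_i^\pm=L_1-\tfrac32\log(4t_i(1-t_i))+o(1).$$
By Lemma 3(d), $|D_i^\pm-L_1|\le C(1+|\operatorname{logit}t_i|)$ for all $i<n$.

Since $l_1=0$ and $u_n=1$, we have $(n+1)\mathcal A=2+\sum_{i<n}(u_i-l_{i+1})$. Lemma 2(b) gives
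$$\sqrt n\,\mathcal A=\frac1{n+1}\sum_{i<n}\sqrt{2t_i(1-t_i)}\Big(\sqrt{D_i^+}+\sqrt{D_i^-}\Big)+O(L/\sqrt n).$$
The remainder is $o(L^{-1/2})$. We expand the square roots about $L_1$ and use dominated convergence. The mean of $\log(4t(1-t))$ under the $\mathrm{Beta}(\frac32,\frac32)$ distribution is $1-2\log2$, so
$$\sqrt n\,\mathcal A=\frac\pi{\sqrt8}\Big(\sqrt{L_1}+\frac{3\log2-3/2+o(1)}{2\sqrt{L_1}}\Big).$$
Squaring completes the proof. $\square$

In this range, the Kolmogorov-Smirnov band has area $(1+o(1))\sqrt{2L/n}$. The optimal band is therefore smaller by the factor $\pi/4$.

Owen's band uses a constant critical value, which for fixed $\alpha$ equals $\log\log n+\frac12\log\log\log n+O(1)$ (see Dümbgen and Wellner 2023). The next result identifies weights that lead to this value.

**Corollary 3.** *Fix $\alpha$, and let $w_i=((i+1)(n+1-i))^{-3/2}$. As $n\to\infty$, every optimal band satisfies*
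$$D_i^\pm=\log\log n+\tfrac12\log\log\log n+O(1)$$
*uniformly over indices with $m_i\ge\log\log n$.*

**Proof of Corollary 3.** Here $\Lambda_i=\Lambda_*+O(1)$ for all $i$. If $\Lambda_*$ were bounded along a subsequence, then (5) would give $S(\hat\lambda)\ge c\sum_i1/m_i\to\infty$, which is impossible. Thus $\Lambda_*\to\infty$ and $S(\hat\lambda)=\log(1/\alpha)$.

The upper bound in (13) gives $\Lambda_*\le\log\log n+O(1)$. Both bounds together then give $e^{-\Lambda_*}\Lambda_*^{-1/2}\log n\asymp1$. By Lemma 3(a) and Theorem 2, $D_i^\pm=\Lambda_*+\log\Lambda_*+O(1)$ at the stated indices, and the result follows. $\square$

Frey found numerically that optimal bands have good power. Corollary 1 gives an explanation. For uniform weights and fixed $\alpha$, all depths are $O(\log n)$. By Lemma 2(b), a distribution function $F_0$ can then lie in the band only if $|F_n-F_0|\le C\rho_n$ everywhere, where
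$$\rho_n=\sqrt{\frac{F_0(1-F_0)\log n}n}+\frac{\log n}n.$$
By Chebyshev's inequality at a single point, the associated test has power tending to 1 whenever $\sup|F-F_0|/\rho_n\to\infty$.

Consider the sparse normal mixtures of Donoho and Jin (2004), with mixing proportion $n^{-\beta}$ and shift $\sqrt{2s\log n}$, where $\frac12<\beta<1$ and $0<s<1$. At the point $\sqrt{2q\log n}$ with $q=\min\{4s,1\}$, the ratio $|F-F_0|/\rho_n$ equals $n^{(1+q)/2-\beta-(\sqrt q-\sqrt s)^2+o(1)}$. The exponent is positive exactly when $s$ lies above the optimal detection boundary. The band of least area therefore attains that boundary.

## 7 Conclusions

For regular weights and levels bounded away from 0, the optimal bands of Frey (2008) are close to explicit penalized likelihood bands at every sample size. The dependence among neighboring order statistics enters through the single factor $\psi(\theta)=1-(1+\theta)e^{-\theta}$. Uniform weights lead to the penalty $\frac32\log\frac1{t(1-t)}$, while weights proportional to $(t(1-t))^{-3/2}$ lead to Owen's critical value away from the extreme order statistics.

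The results have some limits. Optimality is meant within Frey's class of bands, and the proofs give no numerical values for the constants. At a fixed level, Theorem 1 gives a vanishing error wherever the depth is large, but we prove only a bounded error at the other indices. The explicit band has the nominal coverage only in the limit described in Theorem 2. For use at a fixed level, its coverage should be computed by Noé's recursion and the single parameter $\lambda$ adjusted accordingly.

## References

[1] Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **47**, 47-59.

[2] Crandall, M. G., Ishii, H., and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations, *Bulletin of the American Mathematical Society*, **27**, 1-67.

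[3] Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process, *Annals of Statistics*, **6**, 882-894.

[4] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures, *Annals of Statistics*, **32**, 962-994.

[5] Dümbgen, L. and Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions, *Annals of Statistics*, **51**, 260-289.

[6] Frey, J. (2008). Optimal distribution-free confidence bands for a distribution function, *Journal of Statistical Planning and Inference*, **138**, 3086-3098.

[7] Hájek, J. and Rényi, A. (1955). Generalization of an inequality of Kolmogorov, *Acta Mathematica Academiae Scientiarum Hungaricae*, **6**, 281-283.

[8] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society*, **56**, 13-20.

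[9] Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, *Annals of Mathematical Statistics*, **39**, 1191-1195.

[10] Kendall, W. S., Marin, J.-M., and Robert, C. P. (2007). Confidence bands for Brownian motion and applications to Monte Carlo simulation, *Statistics and Computing*, **17**, 1-10.

[11] Li, J. and Siegmund, D. (2015). Higher criticism: p-values and criticism, *Annals of Statistics*, **43**, 1323-1350.

[12] Loader, C. R. (1992). Boundary crossing probabilities for locally Poisson processes, *Annals of Applied Probability*, **2**, 199-228.

[13] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, **30**, 307-358.

[14] Naiman, D. Q. (1984). Optimal simultaneous confidence bounds, *Annals of Statistics*, **12**, 702-715.

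[15] Noé, M. (1972). The calculation of distributions of two-sided Kolmogorov-Smirnov type statistics, *Annals of Mathematical Statistics*, **43**, 58-64.

[16] Owen, A. (1995). Nonparametric likelihood confidence bands for a distribution function, *Journal of the American Statistical Association*, **90**, 516-521.

[17] Rényi, A. (1953). On the theory of order statistics, *Acta Mathematica Academiae Scientiarum Hungaricae*, **4**, 191-231.

[18] Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*, New York: Wiley.
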